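# The sceptical $p$-value in polar coordinates: A short proof of exact Type-I error control

Claude

*Autonomous unpublished manuscript*

**Abstract**: The controlled sceptical $p$-value of Micheloud, Balabdaoui and Held measures replication success and has an exact overall Type-I error rate, whatever the ratio of the variances in the two studies. We give a short proof of this result and of the explicit null distribution on which it rests. Completing a square and evaluating one Gaussian integral in polar coordinates covers all variance ratios at once, including equal variances and the limits zero and infinity. No results on gamma, beta, arcsine or stable distributions, or on Bessel functions, are needed. As a supplement, we determine exactly when the $p$-value is monotone in the variance ratio.

**Key Words**: Null distribution; Polar coordinates; Replicability; Sceptical $p$-value; Type-I error control

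## 1. Introduction

A replication study can confirm a published finding only if there is a rule for what counts as confirmation, and the error rates of that rule should be known. The most familiar choice is the two-trials rule, which asks for one-sided significance at level $\alpha$ in each study. If neither study has a true effect, it declares success with probability $\alpha^2$. This overall Type-I error (T1E) rate is a natural target for competing methods.

One such method is the sceptical $p$-value of Held (2020a), which depends on the two test statistics and on the ratio $c$ of the variances of the effect estimates. For $c=1$ it is equivalent to the harmonic mean $\chi^2$-test (Held, 2020b). For other values of $c$, Held et al. (2022, Section 3.2) computed its T1E rate by numerically integrating a normal tail probability. Micheloud et al. (2023) then found an explicit null distribution and used it to define the *controlled* sceptical $p$-value, whose overall T1E rate is exactly $\alpha^2$ for every $c$. They also showed that a limiting $p$-value exists as $c\to\infty$ and remains exactly calibrated. Held (2023) has since used this family as a general method for combining two trials.

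Their derivation, the only one we know of, has several separate parts. For $c<1$ and $c>1$ it uses the independence of the sum and the proportion of two gamma variables, followed by a squaring property of the arcsine distribution. For $c=1$ it quotes the stability of the Lévy distribution from Pillai and Meng (2016). The limit $c\to\infty$ is found by cutting an integral into three pieces and estimating each. Uniformity of the limiting $p$-value is proved with the density of a product of normal variables (C. C. Craig, 1936) and an integral representation of a Bessel function.

In this paper all of these statements are deduced from one integral in polar coordinates. The technique is classical. J. W. Craig (1991) used it to express Gaussian probabilities of planar regions as integrals over an angle, and Drton and Xiao (2016) applied it to Wald statistics, one of which is the sceptical statistic for $c=1$. The distribution in that case goes back to Shepp (1964), and our treatment of it is the familiar angle-doubling argument. The two variables in which we write the statistic are those of Micheloud et al. (2023). Our contribution is to put the statistic in a form that has no exceptional values of $c$, so that a single elementary calculation replaces all the parts listed above.

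Section 2 states the null distribution, the exact T1E rate and the limiting cases, and Section 3 gives the bound on the partial T1E rate. The proofs for Sections 2.2–2.4 are in Supporting Material (SM) A and B. Section 2.5 and SM C contain a supplementary result on the dependence on $c$, which is not used elsewhere. Section 4 compares the two derivations.

## 2. The statistical framework

The effect estimates $\hat\theta_o$ and $\hat\theta_r$ of the original and the replication study are independent, with $\hat\theta_i\sim\mathrm N(\theta_i,\sigma_i^2)$ and $\sigma_i$ known. Put $z_i=\hat\theta_i/\sigma_i$, $p_i=1-\Phi(z_i)$ and $c=\sigma_o^2/\sigma_r^2$, where $\Phi$ is the standard normal cumulative distribution function (cdf). For $0<\gamma<1/2$ let $z_\gamma=\Phi^{-1}(1-\gamma)$. The criterion of Held (2020a) for replication success at level $\gamma$ is

$$
(z_o^2/z_\gamma^2-1)_+\,(z_r^2/z_\gamma^2-1)_+\ge c, \tag{1}
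$$

where $x_+=\max\{x,0\}$, together with the direction requirement

$$
z_o>0\quad\text{and}\quad z_r>0. \tag{2}
$$

The sceptical statistic $z_S^2$ is the smallest positive root $y$ of

$$
(z_o^2/y-1)(z_r^2/y-1)=c. \tag{3}
$$

Let $z_{\min}^2=\min\{z_o^2,z_r^2\}$. On $(0,z_{\min}^2]$ the left side of (3) falls continuously and strictly from $\infty$ to $0$. Hence the root exists, $z_S^2\le z_{\min}^2$, and (1) is equivalent to $z_S^2\ge z_\gamma^2$. We also allow $c=0$ in (3). On the event $z_oz_r=0$, which has probability zero, we set $z_S^2=0$.

### 2.1. Null hypotheses and error rates

The *overall* T1E rate is the probability of success under the intersection null hypothesis $\theta_o=\theta_r=0$. The *partial* T1E rate is the probability of success under the union null hypothesis that at least one effect is zero.

Let $F_c$ be the cdf of $z_S^2$ under the intersection null. Micheloud et al. (2023) define the two-sided $p$-value $4p$ and the controlled sceptical $p$-value $p_S^*$ by

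$$
4p=1-F_c(z_S^2),\qquad
p_S^*=\begin{cases}\sqrt p&\text{if (2) holds,}\\ 1-\sqrt p&\text{otherwise.}\end{cases} \tag{4}
$$

Their main result is the formula (8) for $F_c$, with the exact error rates (9). We prove it together with their special cases (5) and their limiting results in Section 2.4.

### 2.2. The two-trials rule and equal variances

For two values of $c$ the null distribution has a closed form. For $y\ge0$,

$$
F_0(y)=1-4\{1-\Phi(\sqrt y)\}^2,\qquad F_1(y)=2\Phi(2\sqrt y)-1, \tag{5}
$$

see SM A.4. If $c=0$ and (2) holds, then $p_S^*$ equals $p_{\max}=\max\{p_o,p_r\}$, which gives the two-trials rule. If $c=1$, then $4z_S^2$ is $\chi^2(1)$-distributed, so $z_S^2$ is gamma with shape $1/2$ and rate $2$.

### 2.3. The null distribution for any variance ratio

Write $z_A^2$, $z_G^2$ and $z_H^2$ for the arithmetic, geometric and harmonic mean of $z_o^2$ and $z_r^2$, and let $B=z_H^2/z_A^2\in(0,1]$. The mean $z_A^2$ depends only on the length of the vector $(z_o,z_r)$, and $B$ only on its direction. For every $c\ge0$ we have (SM A.1)

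$$
z_S^2=\frac{z_A^2}{k_c(B)},\qquad\text{where}\quad k_c(t)=\frac{1+\sqrt{1-t+ct}}{t}. \tag{6}
$$

The particular form of $k_c$ plays no part in the probability calculation. Let $k$ be any positive continuous function on $(0,1]$ and let $Y=z_A^2/k(B)$. We show in SM A.2 that, under the intersection null, each of the four open quadrants $Q$ satisfies

$$
\Pr\{(z_o,z_r)\in Q,\ Y\ge y\}=\frac1{4\pi}\int_0^1\frac{\exp\{-y\,k(t)\}}{\sqrt{t(1-t)}}\,dt,\qquad y\ge0. \tag{7}
$$

The choice $k=k_c$ gives, for all $c\ge0$ and $y\ge0$,

$$
F_c(y)=1-\frac1\pi\int_0^1\frac{\exp\{-y\,k_c(t)\}}{\sqrt{t(1-t)}}\,dt. \tag{8}
$$

For $c\ne1$ we can write $k_c(t)=(c-1)/\{\sqrt{1+(c-1)t}-1\}$, so (8) is equation (13) of Micheloud et al. (2023). Exact overall T1E control also follows from (7), see SM A.3. Under the intersection null and for every $c\ge0$,

$$
4p\ \text{is uniform on }(0,1),\qquad\text{and}\qquad \Pr(p_S^*\le\alpha)=\alpha^2\quad\text{for }0<\alpha\le1/2. \tag{9}
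$$

The range of $\alpha$ cannot be enlarged. For $1/2<\alpha<1$ the second branch of (4) contributes, and the probability is $1-3(1-\alpha)^2$.

### 2.4. Limiting cases

For fixed $z_o$ and $z_r$,

$$
\lim_{c\downarrow0}4p=4\{1-\Phi(\min\{|z_o|,|z_r|\})\}^2, \tag{10}
$$

so $p_S^*$ tends to $p_{\max}$ when (2) holds. At the other end,

$$
4p_\infty=\lim_{c\to\infty}4p=\frac1\pi\int_0^1\frac{\exp(-z_G^2/\sqrt t)}{\sqrt{t(1-t)}}\,dt, \tag{11}
$$

and $4p_\infty$ is uniform on $(0,1)$ under the intersection null. Uniformity requires no new calculation, because (11) is the $p$-value that belongs to $k(t)=1/\sqrt t$ in (7). See SM B for the proofs.

### 2.5. Dependence on the variance ratio

Suppose that (2) holds. Micheloud et al. (2023, Section 2.6) describe three ways in which $p_S^*$ can vary with $c$, and prove the one for $z_o=z_r$. In SM C we prove all three and locate the boundary between them. Define

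$$
\delta=2\,\frac{\int_0^\infty x^{1/2}(x+2z_G^2)^{-1/2}e^{-x}\,dx}{\int_0^\infty x^{-1/2}(x+2z_G^2)^{-1/2}e^{-x}\,dx}. \tag{12}
$$

Then $0<\delta<1$, and as a function of $c\in(0,\infty)$ the value $p_S^*$

- increases strictly if $z_o=z_r$;
- decreases strictly to a minimum and then increases strictly if $0<(z_o-z_r)^2<\delta$;
- decreases strictly if $(z_o-z_r)^2\ge\delta$.

In particular, if two positive $z$-values differ by at least one, then $p_S^*<p_{\max}$ for every $c>0$.

## 3. The partial Type-I error rate

Fix $0<\alpha<1/2$. By (8) there is a unique $y_c>0$ with $F_c(y_c)=1-4\alpha^2$. The event $p_S^*\le\alpha$ occurs exactly when (2) holds and $z_S^2\ge y_c$. It is therefore replication success at the level

$$
\gamma_c(\alpha)=1-\Phi(\sqrt{y_c}). \tag{13}
$$

Since $z_S^2\le z_{\min}^2$, success forces both $z_o\ge\sqrt{y_c}$ and $z_r\ge\sqrt{y_c}$. Under the union null, one of these independent events has probability $\gamma_c(\alpha)$ and the other has probability less than one. The partial T1E rate is thus below $\gamma_c(\alpha)$. This argument is that of Micheloud et al. (2023) and is included for completeness.

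## 4. Discussion

We have derived the null distribution of the sceptical statistic, and the exact calibration of the resulting $p$-value, directly from the bivariate normal density. Table 1 compares the ingredients with those of the original proof.

| Statement | Micheloud et al. (2023) | This paper |
|---|---|---|
| $F_c$ for $c\ne0,1$ | Two cases; beta–gamma independence; arcsine squaring property | (7) with $k=k_c$ |
| $F_1$ | Stability of the Lévy distribution | The same formula |
| Limit $c\to\infty$ | Three-part integral; uniform mean value estimates | Dominated convergence |
| Uniformity of $4p_\infty$ | Product-normal density; Bessel integral | (7) with $k(t)=1/\sqrt t$ |

*Table 1: Ingredients of the two derivations.*

Both proofs separate the length of $(z_o,z_r)$ from its direction. If the test statistics are squared first, the joint distribution of $z_A^2$ and $B$ has to be recovered from results on gamma and beta variables. In the plane of the unsquared statistics it can be read off the density, and the direction requirement (2) is just a range of angles. The larger saving comes from leaving $k$ arbitrary, since equal variances and the limit $c\to\infty$ then need no distribution theory of their own.

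Micheloud et al. (2023) also report numerical findings on project power, sample size and the conditional T1E rate. We have not revisited these.

## References

Craig, C. C. (1936). On the frequency function of $xy$. *Annals of Mathematical Statistics*, 7:1–15.

Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. In *MILCOM 91 – Conference Record*, pages 571–575.

Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. *Bernoulli*, 22:38–59.

Held, L. (2020a). A new standard for the analysis and design of replication studies. *Journal of the Royal Statistical Society, Series A*, 183:431–448.

Held, L. (2020b). The harmonic mean $\chi^2$-test to substantiate scientific findings. *Journal of the Royal Statistical Society, Series C*, 69:697–708.

Held, L. (2023). Beyond the two-trials rule. arXiv:2307.04548.

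Held, L., Micheloud, C., and Pawel, S. (2022). The assessment of replication success based on relative effect size. *Annals of Applied Statistics*, 16:706–720.

Micheloud, C., Balabdaoui, F., and Held, L. (2023). Assessing replicability with the sceptical $p$-value: Type-I error control and sample size planning. *Statistica Neerlandica*, 77:573–591. Section and equation numbers refer to arXiv:2207.00464.

Pillai, N. S. and Meng, X.-L. (2016). An unexpected encounter with Cauchy and Lévy. *Annals of Statistics*, 44:2089–2097.

Shepp, L. (1964). Normal functions of normal random variables. *SIAM Review*, 6:459–460.

# Supporting Material

## A. The null distribution of $z_S^2$

In this section probabilities refer to the intersection null, so $z_o$ and $z_r$ are independent standard normal. We may assume $z_oz_r\ne0$.

### A.1. Completing the square

Since $z_o^2+z_r^2=2z_A^2$ and $z_o^2z_r^2=z_A^2z_H^2$, equation (3) reads $z_A^2z_H^2/y^2-2z_A^2/y+1=c$. Multiplying by $B$ and completing the square gives

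$$
(z_H^2/y-1)^2=1-B+cB.
$$

The smallest positive root is the one for which $z_H^2/y$ is largest. Hence $z_H^2/z_S^2=1+\sqrt{1-B+cB}=B\,k_c(B)$, which is (6).

### A.2. The polar integral

Put $(z_o,z_r)=\sqrt{2a}\,(\cos\omega,\sin\omega)$. Then $z_A^2=a$ and $B=\sin^22\omega$, and the normal probability element is $(2\pi)^{-1}e^{-a}\,da\,d\omega$. The event $Y\ge y$ becomes $a\ge y\,k(\sin^22\omega)$.

Changing signs or exchanging $z_o$ and $z_r$ alters neither $Y$ nor the density. Each quadrant therefore contributes twice as much as the sector $0<\omega<\pi/4$, and the left side of (7) equals

$$
G(y)=\frac1\pi\int_0^{\pi/4}\int_{y\,k(\sin^22\omega)}^\infty e^{-a}\,da\,d\omega
=\frac1\pi\int_0^{\pi/4}\exp\{-y\,k(\sin^22\omega)\}\,d\omega. \tag{14}
$$

The substitution $t=\sin^22\omega$, with $dt=4\sqrt{t(1-t)}\,d\omega$, gives (7).

### A.3. Exact Type-I error control

By (14) and dominated convergence, $G$ is continuous and decreases strictly from $G(0)=1/4$ to $0$. Summing over the quadrants shows that $Y$ has the continuous cdf $1-4G$. Inserting $y=G^{-1}(q)$ in (7) gives

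$$
\Pr\{(z_o,z_r)\in Q,\ G(Y)\le q\}=q,\qquad 0<q\le1/4, \tag{15}
$$

so $4G(Y)$ is uniform on $(0,1)$.

Now take $k=k_c$. Then $Y=z_S^2$, which proves (8), and $p=G(Y)<1/4$. For $\alpha\le1/2$, the event $p_S^*\le\alpha$ thus means that $(z_o,z_r)$ lies in the positive quadrant and $p\le\alpha^2$. By (15) it has probability $\alpha^2$, which proves (9). $\square$

For $\alpha>1/2$ the positive quadrant contributes $1/4$ and each other quadrant $1/4-(1-\alpha)^2$. The sum is the value stated after (9).

### A.4. The closed forms

For $c=0$ we have $z_S^2=z_{\min}^2$, and independence gives $1-F_0(y)=\{\Pr(z_o^2>y)\}^2$. For $c=1$ we have $k_1(t)=2/t$, and replacing $2\omega$ by $\omega$ in (14) gives

$$
1-F_1(y)=\frac2\pi\int_0^{\pi/2}\exp(-2y/\sin^2\omega)\,d\omega.
$$

In the coordinates of A.2 this is the probability of $a\ge2y/\sin^2\omega$, that is, of $z_r^2\ge4y$. Both formulas in (5) follow. $\square$

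## B. The limiting $p$-values

If $z_oz_r=0$, both sides of (10) and (11) equal one. Otherwise (6) and (8) give

$$
4p=\frac1\pi\int_0^1\exp\left\{-z_A^2\,\frac{k_c(t)}{k_c(B)}\right\}\frac{dt}{\sqrt{t(1-t)}}.
$$

The exponential is at most one, so limits in $c$ can be taken under the integral. As $c\downarrow0$ we have $k_c\to k_0$, and $4p$ tends to $1-F_0(z_{\min}^2)$. This is (10).

As $c\to\infty$ we have $k_c(t)/\sqrt c\to1/\sqrt t$. Since $z_A^2\sqrt B=z_G^2$, the exponent tends to $-z_G^2/\sqrt t$, which gives (11). Finally, the choice $k(t)=1/\sqrt t$ has $Y=z_G^2$ and $4G(Y)=4p_\infty$. Under the intersection null this is uniform by (15). $\square$

## C. Monotonicity in the variance ratio

This section proves the supplementary statements of Section 2.5. Fix $z_o,z_r>0$, so that $p_S^*=\sqrt p$. We use $y=z_S^2\in(0,z_{\min}^2)$ as the parameter. By (3), $c$ is a smooth function of $y$ with negative derivative.

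### C.1. The derivative

Let $a=y\,k_c(t)$, so that $4\pi p=\int_0^1e^{-a}\{t(1-t)\}^{-1/2}\,dt$. By (6), $ta-y=y\sqrt{1-t+ct}$. Squaring, and using $(c-1)y^2=z_G^4-2yz_A^2$ from (3), gives

$$
ta^2=z_G^4+2y(a-z_A^2). \tag{16}
$$

Implicit differentiation yields

$$
\frac{\partial a}{\partial y}=\frac{a-z_A^2}{ta-y},\qquad
\frac{\partial a}{\partial t}=-\frac{a^2}{2(ta-y)}.
$$

Because $ta-y\ge y\min\{1,\sqrt c\}$, the function $e^{-a}\,\partial a/\partial y$ is bounded uniformly in $t$ and locally uniformly in $y$. We may therefore differentiate under the integral. As $t$ runs from $0$ to $1$, $a$ falls from $\infty$ to $m=(1+\sqrt c)y$. Changing the variable from $t$ to $a$ gives

$$
\frac{dp}{dy}=-\frac1{2\pi}\int_m^\infty\frac{(a-z_A^2)\,e^{-a}}{a^2\sqrt{t(1-t)}}\,da.
$$

Put $x=a-m$, $u=2(m-y)$ and $v=m^2/(2y)$. The right side of (16) equals $m^2$ at $a=m$, so $ta^2=2y(x+v)$ and $(1-t)a^2=x(x+u)$. It follows that $dp/dc$ has the sign of

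$$
D=m+\mu(u,v)-z_A^2,
$$

where $\mu(u,v)$, for $0<u,v\le\infty$, is the mean of the density on $x>0$ proportional to

$$
e^{-x}\{x(1+x/u)(1+x/v)\}^{-1/2}.
$$

### C.2. The sign of the derivative

The function $\mu$ is continuous by dominated convergence. Raising $u$ or $v$ multiplies the density by a strictly increasing function of $x$. Such a factor has positive covariance with $x$, so $\mu$ is strictly increasing in each argument.

The constant in (12) is $\delta=2\mu(2z_G^2,\infty)$, and hence $0<\delta<2\mu(\infty,\infty)=1$. Moreover,

$$
\mu(u,v)\le\mu(u,\infty)=\frac{\int_0^\infty e^{-x}\{x/(x+u)\}^{1/2}\,dx}{\int_0^\infty e^{-x}\{x(x+u)\}^{-1/2}\,dx}\longrightarrow0\qquad\text{as }u\downarrow0,
$$

because the numerator is at most one and the denominator diverges.

By (3), $m=y+\sqrt{(z_o^2-y)(z_r^2-y)}$. The inequality between the arithmetic and geometric mean gives

$$
\frac{dm}{dy}=1-\frac{z_A^2-y}{\sqrt{(z_o^2-y)(z_r^2-y)}}\le0.
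$$

Let $c$ increase from $0$ to $\infty$, so that $y$ falls from $z_{\min}^2$ to $0$. Then $m$ is non-decreasing from $z_{\min}^2$ to $z_G^2$, $u$ increases strictly from $0$ to $2z_G^2$, and $v$ increases strictly to $\infty$. Thus $D$ is continuous and strictly increasing in $c$, with

$$
\lim_{c\downarrow0}D=-\frac{|z_o^2-z_r^2|}{2},\qquad
\lim_{c\to\infty}D=\frac{\delta-(z_o-z_r)^2}{2}.
$$

So $D$ is always positive if $z_o=z_r$ and always negative if $(z_o-z_r)^2\ge\delta$. In the remaining case it changes sign exactly once, from negative to positive. $\square$
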